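\documentclass[11pt]{amsart}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb, amsfonts, amsmath, amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[Schoenberg's theorem in several variables]{Brascamp-Lieb expansions of infinite order and Schoenberg's theorem in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hankel matrices of derivatives of a smooth positive density on $\R^{d}$ define a sequence of matrix weights. As long as these are positive definite, they continue the Brascamp-Lieb inequality into an alternating expansion of Houdr\'e-Kagan type. We determine, in every dimension, the densities for which all the weights are positive definite everywhere. They are the laws of a Gaussian vector plus a series of independent centered exponential variables with vector coefficients, subject to a full support condition on the tails. This extends to several variables Schoenberg's description of the totally positive densities on the line.
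\end{abstract}

\maketitle

\section{The Brascamp-Lieb inequality and total positivity}

Consider a probability measure $\mu$ on $\R^{d}$ with a smooth positive density $p=e^{-V}$.

\begin{theorem}[Brascamp-Lieb \cite{BL}]\label{t:BL}
If the Hessian $V''$ is positive definite, then every smooth compactly supported $f$ satisfies
\begin{equation}\label{e:BL}
\var_{\mu}(f)\le \int (V'')^{-1}\nabla f\cdot\nabla f\,d\mu .
\end{equation}
\end{theorem}

For the standard Gaussian measure, the right side is the first term of the series $\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\int|\nabla^{k}f|^{2}d\mu$, whose partial sums lie alternately above and below the variance (Houdr\'e-Kagan \cite{HK}, Ledoux \cite{Le}). On the line, Popescu \cite{Po} iterated Helffer's proof \cite{He} of \eqref{e:BL} and obtained alternating bounds for other potentials. His weights are computed recursively from the derivatives of $V$, and the expansion goes on only while they stay positive. In both of his non-Gaussian families the numerical evidence is that it eventually stops. One-dimensional expansions with nonlocal weights exist much more generally, see \cite{Pa,ERS}.

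This raises the question of which measures have a local expansion of infinite order. We answer it, in every dimension, for the following weights. Let
\[
M_{n}(x)=\big(\partial^{\alpha+\beta}p(x)\big)_{|\alpha|,|\beta|\le n}.
\]
Put $H_{0}=p$ and, when $M_{k-1}$ is invertible, let $(-1)^{k}H_{k}$ be the Schur complement of $M_{k-1}$ in $M_{k}$. Thus $H_{1}=pV''$. We call a smooth function \emph{$n$-alternating} if $H_{0},\dots,H_{n}$ are positive definite at every point of its domain, and \emph{alternating} if this holds for all $n$.

An $n$-alternating density has an expansion with $n$ terms (Corollary~\ref{c:exp}). Subject to integrability, this expansion is exact on the span of the functions $\partial^{\alpha}p/p$, $|\alpha|\le n$, which extends the equality case $f=a\cdot\nabla V+b$ of \eqref{e:BL}. On the line it agrees with the expansion of \cite{Po} at the first order, and at all orders for the Gaussian. In general the two differ from the second order on, and we make no claim about the weights of \cite{Po}.

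For $d=1$ our question has a classical answer. Indeed,
\[
(H_{0}\cdots H_{n})(x-y)=\det\big(\partial_{x}^{i}\partial_{y}^{j}p(x-y)\big)_{0\le i,j\le n},
\]
and if these determinants are everywhere positive for all $n$, then $p$ is \emph{totally positive}, that is, $\det(p(x_{i}-y_{j}))\ge0$ for all finite increasing sequences $(x_{i})$, $(y_{j})$ \cite[Chapter 2]{Ka}. Let us call \emph{P\'olya law} on $\R^{d}$ the law of a random vector
\begin{equation}\label{e:polya}
X=Z+\sum_{j\ge1}(\cE_{j}-1)v_{j},\qquad v_{j}\in\R^{d},\quad \sum_{j}|v_{j}|^{2}<\infty ,
\end{equation}
where $Z$ is a Gaussian vector, the $\cE_{j}$ are exponential variables of mean one, and all are independent. We allow $Z$ to be degenerate and the $v_{j}$ to vanish.

\begin{theorem}[Schoenberg \cite{Sc}]\label{t:Sc}
A totally positive probability density on $\R$ is the density of a P\'olya law.
\end{theorem}

Our main result, Theorem~\ref{t:main}, says that \emph{a probability measure on $\R^{d}$ has an alternating density if and only if it is a P\'olya law for which every tail $Z+\sum_{j>N}(\cE_{j}-1)v_{j}$ has support $\R^{d}$}.

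The reciprocal Laplace transforms of P\'olya laws are lineal entire functions in the sense of Motzkin and Schoenberg \cite{MS}, and Dahmen and Micchelli \cite{DM} met these laws as limits of multivariate B-splines. For $d\ge2$ we know of no earlier characterization of them by determinantal inequalities. The result cannot be read off from the one-dimensional marginals. For instance, all the one-dimensional marginals of the planar law with Laplace transform $(1-\sigma-\tau^{2})^{-m}$, where $m\ge2$ is an integer, are totally positive, and the law is log-concave, but it is not a P\'olya law. What has to be shown is that the poles of the Laplace transform lie on hyperplanes. We prove that the nearest sheet of poles is flat, and then that it can be removed without destroying the positivity of the weights.

Several ingredients have earlier relatives. Poles are removed one at a time in the work of Aissen, Schoenberg and Whitney \cite{ASW} on totally positive sequences. The algebra of the Schur complements $H_{k}$ is that of multivariate orthogonal polynomials and the Toda lattice, see \cite{AM}. Our sign condition has the form of the Hodge-Riemann relations, which were tied to total positivity for binary forms in \cite{MMS,Mc}, and the removal of a pole is an analogue of the descent lemma of Cattani, Kaplan and Schmid \cite{CKS}. We use none of these results in the proofs.

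\section{The expansion in the case of $\R^{d}$}

Let $\cD_{n}$ be the space of differential operators of order at most $n$ with real constant coefficients, and $\cD_{-1}=\{0\}$. At each point, a smooth function $p$ defines the symmetric form
\[
\langle P,Q\rangle=\langle P,Q\rangle_{p}=PQp ,
\]
whose matrix on $\cD_{n}$ is $M_{n}$. Let $\cP_{k}$ be the space of $P\in\cD_{k}$ orthogonal to $\cD_{k-1}$. If $M_{k-1}$ is invertible, then $\cD_{k}=\cD_{k-1}\oplus\cP_{k}$, the space $\cP_{k}$ has a basis $(P_{\alpha})_{|\alpha|=k}$ with $P_{\alpha}-\partial^{\alpha}\in\cD_{k-1}$, and $H_{k}=\big((-1)^{k}\langle P_{\alpha},P_{\beta}\rangle\big)$. By induction, $p$ is $n$-alternating exactly when
\begin{equation}\label{e:alt}
(-1)^{k}\langle P,P\rangle>0\qquad\text{for } 0\ne P\in\cP_{k},\quad 0\le k\le n .
\end{equation}

Operators which depend on the point, such as $P_{\alpha}$, are always multiplied and applied with frozen coefficients. Given a directional derivative $D$, we write $DP$ for the product of operators, and we use a prime for the derivative in that direction of a function or of the coefficients of an operator. Thus
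\[
\langle P,Q\rangle'=\langle P',Q\rangle+\langle P,Q'\rangle+\langle DP,Q\rangle .
\]

Suppose that $p$ is $n$-alternating. For a smooth function $u$, let $J_{n}u=(\partial^{\alpha}u)_{|\alpha|\le n}$ be its $n$-jet, let $T_{k}u=(P_{\alpha}u)_{|\alpha|=k}$, and define $\xi_{n}(u)\in\cD_{n}$ by $\langle\xi_{n}(u),P\rangle=Pu$ for all $P\in\cD_{n}$. Set
\begin{equation}\label{e:G}
G_{n}(u)=G_{n}^{p}(u)=\langle\xi_{n}(u),\xi_{n}(u)\rangle=J_{n}u\cdot M_{n}^{-1}J_{n}u=\sum_{k=0}^{n}(-1)^{k}\,T_{k}u\cdot H_{k}^{-1}T_{k}u .
\end{equation}
For a fixed $Q\in\cD_{n}$ we have $\xi_{n}(Qp)=Q$, and so
\begin{equation}\label{e:shift}
G_{n}(u-Qp)=G_{n}(u)-2Qu+Q^{2}p .
\end{equation}
The next statement collects the pointwise identities that we need.

\begin{proposition}\label{p:alg}\leavevmode
\begin{enumerate}
\item Being $n$-alternating is preserved by multiplication with $e^{a\cdot x+b}$ and by invertible affine changes of variables. The latter also preserve $G_{n}$.
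\item For positive $p$ and $q$, the product $p(x)q(y)$ is $n$-alternating if and only if both factors are, and then $G_{n}^{pq}(uq)=G_{n}^{p}(u)q$ for $u=u(x)$. For arbitrary $p$ and $q$, if $M_{0},\dots,M_{n}$ are invertible for both factors, then they are invertible for the product.
\item If $p$ is $(n+1)$-alternating on $\R^{d}$, then $|\det M_{n}|$ is log-concave.
\item Let $p$ be $n$-alternating, $n\ge1$, and let $w$ be smooth. Put $\eta=\xi_{n-1}(w)$ and $\rho=\xi_{n}(Dw)-\eta'-D\eta$. Then $\eta'\in\cP_{n-1}$, $\rho\in\cP_{n}$, and
\begin{align}
G_{n-1}(w)'&=2\eta Dw-\langle D\eta,\eta\rangle,\label{e:first}\\
(-1)^{n}\big(G_{n}(Dw)-G_{n-1}(w)''\big)&=|\langle\rho,\rho\rangle|+|\langle\eta',\eta'\rangle| .\label{e:bochner}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}\leavevmode
\begin{enumerate}
\item These operations act on operators through $\partial\mapsto\partial+a$ and through a linear substitution, and both preserve every $\cD_{k}$. The first substitution is unipotent, so that $\det M_{n}$ is only multiplied by a power of $e^{a\cdot x+b}$.

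\item When the matrices of the factors are invertible, the space $\cP_{k}$ of the product is the orthogonal sum of the spaces $\cP_{i}\otimes\cP_{j}$, $i+j=k$, with the product forms. Conversely, the space $\cP_{k}$ of a factor is always contained in that of the product, so \eqref{e:alt} passes to the factors. Finally $\xi_{n}(uq)=\xi_{n}(u)$.

\item Let $\pi$ be the projection of $\cD_{n+1}$ onto $\cP_{n+1}$ along $\cD_{n}$. Then $M_{n}''-M_{n}'M_{n}^{-1}M_{n}'$ is the matrix of the form $\langle\pi DP,\pi DQ\rangle$, which vanishes for $P\in\cD_{n-1}$. With $e$ running over an orthogonal basis of $\cP_{n}$, we get
\begin{equation}\label{e:det}
(\log|\det M_{n}|)''=\mathrm{tr}\big(M_{n}^{-1}(M_{n}''-M_{n}'M_{n}^{-1}M_{n}')\big)=\sum_{e}\frac{\langle\pi De,\pi De\rangle}{\langle e,e\rangle}.
\end{equation}
This holds for $n$-alternating $p$, and each term is nonpositive if $p$ is $(n+1)$-alternating.

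\item Put $u=Dw$ and $\zeta=\eta'+D\eta$. Differentiating $\langle\eta,P\rangle=Pw$ gives $\langle\zeta,P\rangle=Pu$ for $P\in\cD_{n-1}$, so $\rho\in\cP_{n}$. For $P\in\cD_{n-2}$ we also have $\langle D\eta,P\rangle=\langle\eta,DP\rangle=Pu$, so $\eta'\in\cP_{n-1}$. When we differentiate $G_{n-1}(w)=2\eta w-\langle\eta,\eta\rangle$, the terms containing $\eta'$ cancel and \eqref{e:first} follows. A second differentiation gives
\[
G_{n-1}(w)''=2\zeta u-\langle\zeta,\zeta\rangle+\langle\eta',\eta'\rangle=G_{n}(u)-\langle\rho,\rho\rangle+\langle\eta',\eta'\rangle,
\]
and the signs in \eqref{e:bochner} come from \eqref{e:alt}.\qedhere
\end{enumerate}
\end{proof}

On the line, \eqref{e:det} reads $H_{n+1}/H_{n}=-(\log H_{0}\cdots H_{n})''$. Therefore the ratios $B_{k}=H_{k}/H_{k-1}$ satisfy the Toda recursion
\[
B_{0}=0,\qquad B_{1}=V'',\qquad B_{k+1}=2B_{k}-B_{k-1}-(\log B_{k})''
\]
as long as they are positive. We find $B_{k}=k$ for $e^{-x^{2}/2}$ and $B_{k}=ke^{x}$ for $e^{ax-e^{x}}$, so these functions are alternating. For a positive integer $s$, let
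\[
\kappa(x)=\cos^{s}x\quad\text{for }|x|<\pi/2,\qquad \kappa(x)=0\quad\text{otherwise}.
\]
Here $B_{k}=k(s-k+1)/\cos^{2}x$, so $\kappa$ is $s$-alternating on $(-\pi/2,\pi/2)$.

We now integrate \eqref{e:bochner}, with $\kappa$ as a cutoff. For $n=1$ the next result is a case of the theorems of Pr\'ekopa \cite{Pr} and of Brascamp and Lieb. Write the points of $\R^{d}$ as $(x,y)\in\R\times\R^{d-1}$ and, for $\eps>0$, put
\[
Ku(z,y)=\int u(x,y)\kappa(z-\eps x)\,dx .
\]

\begin{proposition}\label{p:conv}
Let $n\ge1$ and let $s$ be large enough in terms of $n$ and $d$. If $p$ is $n$-alternating on $\R^{d}$, then so is $Kp$, and every smooth $u$ satisfies
\begin{equation}\label{e:jensen}
(-1)^{n}\big(KG_{n}^{p}(u)-G_{n}^{Kp}(Ku)\big)\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{p:alg}, the function $F(x,y,z)=p(x,y)\kappa(z-\eps x)$ is $n$-alternating on the slab $|z-\eps x|<\pi/2$. Fix $(z,y)$, so that $x$ runs over a bounded interval, and take $D=\partial_{x}$. Let $\delta$ be the distance from $x$ to an endpoint. For $k\le n$, the matrix $M_{k}/\kappa$ of $F$ has entries $O(\delta^{-2n})$. Its determinant is bounded away from zero, by the proof of Proposition~\ref{p:alg}(2) and the formula for the ratios $B_{j}$ of $\kappa$. By Cramer's rule, $M_{k}^{-1}$ and $(M_{k}^{-1})'=-M_{k}^{-1}M_{k}'M_{k}^{-1}$ are $O(\delta^{-s-c})$, with an exponent $c$ that depends only on $n$ and $d$. We take $s>4n+c$. Then at either endpoint, for $1\le k\le n$,
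\begin{equation}\label{e:bdry}
J_{k-1}w,\ (J_{k-1}w)'=O(\delta^{s-2n})\quad\Longrightarrow\quad G_{k-1}^{F}(w)'\to0 .
\end{equation}

Let $Q$ be a fixed operator of order at most $k$ in the variables $(z,y)$ such that $Ku-QKp$ has zero $(k-1)$-jet at the chosen point. Put $U=u\,\kappa(z-\eps x)-QF$ and $w=\int_{-\infty}^{x}U$. The hypothesis of \eqref{e:bdry} holds at the left endpoint, and the jet condition gives it at the right endpoint. We integrate \eqref{e:bochner} and use \eqref{e:shift} and Proposition~\ref{p:alg}(2) to obtain
\begin{equation}\label{e:int}
(-1)^{k}\big(KG_{k}^{p}(u)-2QKu+Q^{2}Kp\big)=(-1)^{k}\int G_{k}^{F}(U)\,dx\ge\int|\langle\rho,\rho\rangle_{F}|\,dx .
\end{equation}

The function $Kp$ is smooth and positive. Suppose that it is $(k-1)$-alternating, and take $u=0$ and $Q\ne0$ in its space $\cP_{k}$. Then $Q$ has order exactly $k$ and does not involve $D$. Hence $\rho=-Q-\eta'-D\eta$ never vanishes, and \eqref{e:int} gives $(-1)^{k}\langle Q,Q\rangle_{Kp}>0$. By induction $Kp$ is $n$-alternating. To get \eqref{e:jensen}, take $k=n$ and $Q=\xi_{n}(Ku)$, computed for $Kp$ at the chosen point.
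\end{proof}

Since $K$ preserves positivity, we may apply the proposition to each variable in turn. It thus holds with $K$ replaced by
\begin{equation}\label{e:allK}
\mathbf{K}u(z)=\int_{\R^{d}}u(x)\prod_{i=1}^{d}\kappa(z_{i}-\eps x_{i})\,dx .
\end{equation}
The terms of the expansion are
\[
I_{k}(f)=\int T_{k}(fp)\cdot H_{k}^{-1}T_{k}(fp)\,dx .
\]
As $T_{1}(fp)=p\nabla f$, the term $I_{1}(f)$ is the right side of \eqref{e:BL}. For the standard Gaussian, $P_{\alpha}(fp)=p\,\partial^{\alpha}f$ and $H_{k}=p\,\mathrm{diag}(\alpha!)$, so that $I_{k}(f)=\frac1{k!}\int|\nabla^{k}f|^{2}d\mu$.

\begin{corollary}\label{c:exp}
Let $\mu$ have an $n$-alternating density $p$ on $\R^{d}$, $n\ge1$. If $f\in L^{2}(\mu)$ is smooth and $I_{1}(f),\dots,I_{n}(f)$ are finite, then
\[
(-1)^{n}\Big(\var_{\mu}(f)-\sum_{k=1}^{n}(-1)^{k-1}I_{k}(f)\Big)\ge0 .
\]
Equality holds if, in addition, $f=Qp/p$ with $Q\in\cD_{n}$.
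\end{corollary}

\begin{proof}
Let $u=fp$. For any integrable $g$, the function $\mathbf{K}g$ tends to $(\int g)\prod\kappa(z_{i})$ as $\eps\to0$, together with its derivatives of order at most $2n$. So \eqref{e:jensen} at $z=0$ gives $(-1)^{n}\big(\int G_{n}(u)-(\int u)^{2}\big)\ge0$, which by \eqref{e:G} is the claim. If $u=Qp$, then $G_{n}(u)=Q^{2}p$, and both $\int G_{n}(u)$ and $(\int u)^{2}$ equal the square of the constant term of $Q$.
\end{proof}

\section{Limits of alternating densities}

Positive definiteness may be lost in a limit, and we first look at how this can happen. Fix $n\ge1$. We say that $p$ is \emph{weakly $n$-alternating} if it is $(n-1)$-alternating and $H_{n}$ is positive semidefinite. We say that $P\in\cD_{n}$ is \emph{null} for $p$ at $x$ if $J_{n}(Pp)(x)=0$. A weakly $n$-alternating function is $n$-alternating unless it has a nonzero null operator at some point.

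\begin{lemma}\label{l:null}\leavevmode
\begin{enumerate}
\item Let $p_{t}$, $t>0$, be weakly $n$-alternating on $\R^{d}$, smooth in $(t,x)$, and such that $\partial_{t}p_{t}=\frac12\sum_{i}D_{i}^{2}p_{t}$, where the $D_{i}$ are the derivatives along a basis of a subspace $W$. An operator which is null for $p_{t_{0}}$ at $x_{0}$ is null for $p_{t_{0}}$ on $x_{0}+W$.
\item Let $p$ and $w=(1+\partial_{v})p$ be weakly $n$-alternating on $\R^{d}$. An operator which is null for $p$ at $x_{0}$ is null for $w$ on $x_{0}-[0,\infty)v$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each point let $P\in\cP_{n}$ have the same part of order $n$ as the given operator. At the initial point the two operators coincide. Put $\phi=(-1)^{n}\langle P,P\rangle\ge0$. The Cauchy-Schwarz inequality for $H_{n}$ gives $\langle P,R\rangle=O(\sqrt{\phi}\,|R|)$ for $R\in\cD_{n}$, locally uniformly. In particular $P$ is null wherever $\phi=0$. In any direction we have $P'\in\cD_{n-1}$ and $\langle P',Q\rangle=-\langle P,DQ\rangle$ for $Q\in\cD_{n-1}$. Hence
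\[
P'=O(\sqrt\phi),\qquad \phi'=(-1)^{n}\langle DP,P\rangle,\qquad \phi''=(-1)^{n}\langle DP,DP\rangle+O(\phi).
\]
The first relation shows that $P$ is constant along any segment on which $\phi$ vanishes.
\begin{enumerate}
\item We have $\partial_{t}\phi=\frac{(-1)^{n}}{2}\sum_{i}\langle D_{i}P,D_{i}P\rangle=\frac12\sum_{i}D_{i}^{2}\phi+O(\phi)$. By the strong maximum principle, $\phi(t_{0},\cdot)$ vanishes on $x_{0}+W$.
\item Take $D=\partial_{v}$, so that $\phi+\phi'=(-1)^{n}\langle P,P\rangle_{w}$. Write $P=\tilde P+R$, with $\tilde P$ in the space $\cP_{n}$ of $w$ and $R\in\cD_{n-1}$. For $Q\in\cD_{n-1}$ we have $\langle R,Q\rangle_{w}=\langle P,Q\rangle_{w}=\langle P,DQ\rangle_{p}$, so $R=O(\sqrt\phi)$. Since $(-1)^{n}\langle\tilde P,\tilde P\rangle_{w}\ge0$, it follows that $\phi'\ge-C\phi$ locally. Thus $\phi=0$ on $x_{0}-[0,\infty)v$. There $P$ is constant and $J_{n}(Pp)=0$. Differentiating along the half-line, we get $J_{n}(Pw)=0$.\qedhere
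\end{enumerate}
\end{proof}

Let $\gamma_{t}$ be the centered Gaussian density with covariance $tI$. We denote by $\cC$ the class of probability measures $\mu$, in any dimension, such that $\mu*\gamma_{t}$ is alternating for every $t>0$. A \emph{tilt} of $\mu$ is a probability measure proportional to $e^{a\cdot x}\mu(dx)$.

\begin{proposition}\label{p:class}\leavevmode
\begin{enumerate}
\item If probability measures $\mu_{j}$ on $\R^{d}$ have $j$-alternating densities and converge weakly to $\mu$, then $\mu\in\cC$. In particular, $\cC$ contains the measures with an alternating density and is weakly closed.
\item The class $\cC$ is stable under products, tilts and affine images.
\item Every P\'olya law belongs to $\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}\leavevmode
\begin{enumerate}
\item As $s\to\infty$, the function $\kappa(x/\sqrt{st})$ and each of its derivatives converge boundedly to $e^{-x^{2}/2t}$ and its derivatives. This follows from Cauchy's estimates and the bound $|\cos^{s}(\zeta/\sqrt s)|\le e^{(\mathrm{Im}\,\zeta)^{2}/2}$. We use \eqref{e:allK} with $\eps=(st)^{-1/2}$, let $s\to\infty$ and then $j\to\infty$. This shows that, at each point, the $2n$-jet of $p_{t}=\mu*\gamma_{t}$ is a limit of jets of $n$-alternating functions.

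The functions $p_{t}$ are positive. If they are all $(n-1)$-alternating, then they are weakly $n$-alternating, by continuity of the Schur complement. By Lemma~\ref{l:null}(1), a null operator $P$ satisfies $Pp_{t}=0$ on $\R^{d}$, and the Fourier transform gives $P=0$. By induction $\mu\in\cC$. For closedness, apply this to $\mu_{j}*\gamma_{1/j}$ with $\mu_{j}\in\cC$.

\item Products are covered by Proposition~\ref{p:alg}(2), and tilts by the identity
\[
\big((e^{a\cdot x}\mu)*\gamma_{t}\big)(x)=e^{a\cdot x+t|a|^{2}/2}(\mu*\gamma_{t})(x+ta).
\]
An invertible affine image of $\mu*\gamma_{t}$ has an alternating density. Letting $t\to0$, and approximating singular maps by invertible ones, we get stability under all affine maps of $\R^{d}$ to itself. To change the dimension, note that $\mu\in\cC$ if and only if $\mu\otimes\delta_{0}\in\cC$.

\item The standard Gaussian law is in $\cC$. If $Y$ has the alternating density $e^{ax-e^{x}}/\Gamma(a)$, then $\E e^{-raY}=\Gamma(a-ra)/\Gamma(a)\to(1-r)^{-1}$ as $a\downarrow0$, for $r<1$. So the exponential law is in $\cC$, and the claim follows from (1) and (2).\qedhere
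\end{enumerate}
\end{proof}

\section{The poles of the Laplace transform}

We write $L(\lambda)=\int e^{\lambda\cdot x}\mu(dx)$. Recall that if Laplace transforms converge to a finite limit in a neighborhood of the origin, then the measures converge weakly.

\begin{lemma}\label{l:entire}
If $\mu\in\cC$, then its one-dimensional marginals are P\'olya laws, and $1/L$ extends from a neighborhood of $0$ to an entire function $h$ on $\mathbb{C}^{d}$. For real $\theta$, the function $r\mapsto h(r\theta)$ has only real zeros, and $L(r\theta)=1/h(r\theta)$ for all $r\ge0$ smaller than the first positive zero.
\end{lemma}

\begin{proof}
We may assume that $\mu$ is centered. Let $X$ have law $\mu$. The law of $\theta\cdot X$ is in $\cC$, so its convolution with $\gamma_{t}$ is totally positive. By Theorem~\ref{t:Sc}, for small $r$,
\begin{equation}\label{e:line}
\frac{1}{L(r\theta)}=e^{-cr^{2}}\prod_{j}(1-a_{j}r)e^{a_{j}r},\qquad 2c+\sum_{j}a_{j}^{2}=\var(\theta\cdot X),
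\end{equation}
with real $a_{j}$ and $c\ge-t/2$. As $t$ is arbitrary, $c\ge0$ and $\theta\cdot X$ has a P\'olya law. In particular \eqref{e:line} holds up to the first positive zero, and $L$ is finite and analytic near $0$.

Expand $1/L=\sum h_{k}$ into homogeneous polynomials. Since $|(1-\zeta)e^{\zeta}|\le e^{|\zeta|^{2}/2}$, the right side of the first identity in \eqref{e:line} is bounded by $e^{C|r|^{2}}$ for complex $r$ and $\theta\in[-1,1]^{d}$. Cauchy's estimates give $\sup_{[-1,1]^{d}}|h_{k}|^{1/k}\to0$. By Bernstein's inequality in each variable, the supremum of $|h_{k}|$ on the unit polydisc is at most $C_{d}^{k}$ times its supremum on the cube. So the series defines an entire function.
\end{proof}

Near a curved sheet of poles, a rescaling will produce the planar law mentioned in Section 1. We begin by excluding that law.

\begin{lemma}\label{l:parabola}
For every integer $m\ge1$, the law on $\R^{2}$ with Laplace transform $(1-\sigma-\tau^{2})^{-m}$ does not belong to $\cC$.
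\end{lemma}

\begin{proof}
This law lives on $x>0$, where its density is proportional to $e^{-x}p$ with
\[
p(x,y)=x^{\beta}e^{-y^{2}/4x},\qquad \beta=m-\tfrac32 .
\]
Its convolutions with $\gamma_{t}$ converge there with all derivatives as $t\to0$. If it belonged to $\cC$, then by Proposition~\ref{p:alg} the function $|\det M_{n}(x,0)|$, computed for $p$, would be log-concave for every $n$. Take $n=m-1$. By scaling, $\partial^{\alpha}p(x,0)=x^{\beta-\alpha_{1}-\alpha_{2}/2}\partial^{\alpha}p(1,0)$. The average of $\alpha_{i}$ over the $N$ multi-indices with $|\alpha|\le n$ is $n/3$, and so
\[
\det M_{n}(x,0)=x^{N(\beta-n)}\det M_{n}(1,0)=x^{-N/2}\det M_{n}(1,0).
\]
It is therefore enough to show that $M_{n}(1,0)$ is invertible.

Suppose that $0\ne P\in\cD_{n}$ and $J_{n}(Pp)(1,0)=0$. Give $\partial_{x}$ the grade $2$ and $\partial_{y}$ the grade $1$. Split $P=\sum_{i\le\omega}P_{i}$ by grade, with $P_{\omega}\ne0$, and let $k$ be the degree of $P_{\omega}$ in $\partial_{y}$. Then $k\le n$ and $\omega+k\le2n$. The numbers $c_{ij}=\partial_{y}^{j}P_{i}p(1,0)$ vanish for odd $i+j$, and
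\begin{equation}\label{e:powers}
\partial_{y}^{j}Pp(x,0)=\sum_{i}\partial_{y}^{j}P_{i}p(x,0)=\sum_{i}c_{ij}\,x^{\beta-(i+j)/2}.
\end{equation}
We show by induction on $j\le k$ that $c_{ij}=0$ for all $i$. By the induction hypothesis, each $P_{i}p$ is $O(y^{j})$ along $y=0$. As $P_{i}p/p$ is a polynomial in $y$ of degree at most $i$, it vanishes identically if $i<j$. So the last sum in \eqref{e:powers} has at most $(\omega-j)/2+1\le n-j+1$ terms. Its derivatives of order at most $n-j$ vanish at $x=1$, and a Vandermonde determinant shows that all its coefficients are zero.

Now let $Y$ have a density proportional to $(1+y^{2})^{-m}$. For $0\le r\le m-1$ we have
\[
\E Y^{2r}=\frac{\frac12\cdot\frac32\cdots(r-\frac12)}{\beta(\beta-1)\cdots(\beta-r+1)},\qquad
\partial_{y}^{2r}p(x,0)=(-1)^{r}\,\tfrac12\cdot\tfrac32\cdots(r-\tfrac12)\,x^{\beta-r}.
\]
Hence, if $R(\partial_{x},\partial_{y})$ is homogeneous of grade $2l$ and has degree at most $2m-2$ in $\partial_{y}$, then
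\[
Rp(1,0)=\beta(\beta-1)\cdots(\beta-l+1)\,\E R(1,\mathrm{i}Y).
\]
The factor in front is nonzero because $\beta$ is not an integer. With $R=\partial_{y}^{j}P_{\omega}$, the equations $c_{\omega j}=0$ become $\E[Y^{j}P_{\omega}(1,\mathrm{i}Y)]=0$ for $j\le k$ and $j\equiv\omega\pmod 2$. But $P_{\omega}(1,\mathrm{i}Y)$ is a combination of these same powers of $Y$. Thus $\E|P_{\omega}(1,\mathrm{i}Y)|^{2}=0$ and $P_{\omega}=0$, a contradiction.
\end{proof}

The following is the main step. It shows that the nearest sheet of poles is flat and can be removed.

\begin{proposition}\label{p:pole}
Let $\mu\in\cC$. Let $a$ be a smooth positive function, homogeneous of degree one, on a nonempty open convex cone $\Omega\subset\R^{d}$. Suppose that
\[
L=\Phi\,(1-a)^{-m}\qquad\text{on }\{\lambda\in\Omega: a(\lambda)<1\},
\]
where $m\ge1$ is an integer and $\Phi$ is continuous and positive on $\{\lambda\in\Omega: a(\lambda)\le1\}$. Then
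\begin{enumerate}
\item $a(\lambda)=v\cdot\lambda$ for some $v\in\R^{d}$;
\item $(1+\partial_{v})\mu$ is a probability measure in $\cC$, with Laplace transform $(1-v\cdot\lambda)L(\lambda)$ near $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $a(\lambda_{0})=1$, let $\theta$ be orthogonal to $\nabla a(\lambda_{0})$, and put $c=\frac12a''(\lambda_{0})\theta\cdot\theta$. Tilt $\mu$ by $(1-\eps)\lambda_{0}$ and take the image under $x\mapsto(\eps\lambda_{0}\cdot x,\sqrt\eps\,\theta\cdot x)$. We get a member of $\cC$ whose Laplace transform satisfies, near the origin,
\[
\frac{L\big((1-\eps+\eps\sigma)\lambda_{0}+\sqrt\eps\,\tau\theta\big)}{L((1-\eps)\lambda_{0})}\longrightarrow(1-\sigma-c\tau^{2})^{-m}\qquad(\eps\to0).
\]
The limit law is in $\cC$, and its second coordinate has variance $2mc$, so $c\ge0$. After rescaling that coordinate, Lemma~\ref{l:parabola} excludes $c>0$. Homogeneity gives $a''(\lambda_{0})\lambda_{0}=0$ and $\nabla a(\lambda_{0})\cdot\lambda_{0}=1$. Therefore $a''(\lambda_{0})=0$, and $a$ is linear on $\Omega$.

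(2) After a linear change of variables we may assume that $v=\lambda_{0}=e_{1}$. We use the coordinates $(x,y)\in\R\times\R^{d-1}$ and $D=\partial_{x}$. Fix $t>0$ and consider the alternating function $p=e^{x}(\mu*\gamma_{t})$. It suffices to prove that $Dp$ is alternating. Indeed, $e^{-x}Dp=(1+D)(\mu*\gamma_{t})$ is then an alternating probability density. By L\'evy's continuity theorem it converges weakly as $t\to0$, and the limit $(1+D)\mu$ belongs to $\cC$.

Fix $n\ge0$ and take $s$ as in Proposition~\ref{p:conv} for the order $n+1$. We keep the notation $F=p\,\kappa(z-\eps x)$, so that $Kp=\int F\,dx$.

\emph{Step 1: the size of $Kp$ as $\eps\to0$.} Let $(X,Y)$ be obtained from a vector of law $\mu$ by adding an independent centered Gaussian variable of variance $t$ to the first coordinate. Define a finite measure $\nu_{\eps}$ by
\[
\int\psi\,d\nu_{\eps}=\eps^{m}\,\E\big[e^{(1-\eps)X}\psi(\eps X,Y)\big].
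\]
Its Laplace transform tends to $e^{t/2}(1-\sigma)^{-m}\Phi(1,\tau)$ near the origin. So $\nu_{\eps}$ converges weakly to the product of the gamma law of shape $m$ with a nonzero finite measure $\nu$. After normalization, $\nu$ is a limit of marginals of tilts of $\mu$. Hence $q=\nu*\gamma_{t}$ is alternating (for $d=1$ it is a positive constant). Moreover,
\[
\eps^{m}Kp(z,y)=\int e^{r}\kappa(z-r)\gamma_{t}(y-\tilde y)\,\nu_{\eps}(dr,d\tilde y)\longrightarrow\chi(z)q(y),\qquad \chi(z)=\int_{0}^{\infty}\frac{r^{m-1}}{(m-1)!}\,\kappa(z-r)\,dr,
\]
together with the derivatives of order at most $2n$. On $(-\pi/2,\pi/2)$ we have $\chi^{(m)}=\kappa$, so $\chi,\dots,\chi^{(n)}$ are analytic and linearly independent there. We can thus fix $z$ in this interval at which none of the Wronskians $\det M_{0},\dots,\det M_{n}$ of $\chi$ vanishes. By Proposition~\ref{p:alg}(2), for each $y$ the matrix $M_{n}$ of $Kp$ at $(z,y)$ satisfies
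\begin{equation}\label{e:size}
M_{n}=O(\eps^{-m}),\qquad M_{n}^{-1}=O(\eps^{m}).
\end{equation}

\emph{Step 2: a monotonicity property.} We claim that every smooth function $u$ of $y$ alone satisfies
\begin{equation}\label{e:mono}
(-1)^{n}G_{n}^{p}(u)'\le0\qquad\text{on }\R^{d}.
\end{equation}
Fix $(x_{0},y)$. Let $Q$ be the operator of order at most $n$ in $(z,y)$ for which $QKp$ and $u(y)\kappa(z)$ have the same $n$-jet at $(z,y)$. By \eqref{e:size}, $Q=O(\eps^{m})$. Put $w=\int_{x}^{\infty}QF$, so that $G_{n+1}^{F}(Dw)=Q^{2}F$. For small $\eps$ the point $(x_{0},y,z)$ lies in the slab. Integrate \eqref{e:bochner}, at the order $n+1$, from $x_{0}$ to the right endpoint. By \eqref{e:bdry} that endpoint contributes nothing, and we obtain
\begin{equation}\label{e:half}
(-1)^{n}G_{n}^{F}(w)'(x_{0})\le\Big|\int_{x_{0}}^{\infty}Q^{2}F\,dx\Big| .
\end{equation}
All derivatives of $p$ are $O(e^{x})$. So the derivatives of $F$ in $(z,y)$ of order at most $2n$ have integrals over $(-\infty,x_{0})$ which are bounded uniformly in $\eps$. With \eqref{e:size}, this shows that the right side of \eqref{e:half} is $O(\eps^{m})$. It also shows that, at $(x_{0},y,z)$, the derivatives in $(z,y)$ of order at most $n$ of
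\[
w=QKp-\int_{-\infty}^{x}QF
\]
converge to those of $u(y)\kappa(z)$. The derivatives of $w$ which involve $D$ tend to zero, because $Dw=-QF$. Finally, $F\to p\,\kappa(z)$ smoothly near the point. By Proposition~\ref{p:alg}(2), the left side of \eqref{e:half} tends to $(-1)^{n}\kappa(z)G_{n}^{p}(u)'(x_{0})$, and \eqref{e:mono} follows.

\emph{Step 3: the weights of $Dp$.} Let $P\ne0$ belong to the space $\cP_{n}$ of the function $Dp$ at $(x_{0},y)$. This means that all derivatives of $Pp$ of order at most $n$ which involve $D$ vanish at that point. So $Pp$ has there the $n$-jet of a polynomial $u$ in $y$ alone, and $\eta=\xi_{n}(u)$, computed for $p$, equals $P$ at $x_{0}$. Put $g=(-1)^{n}G_{n}^{p}(u)$. Since $Du=0$, formulas \eqref{e:first} and \eqref{e:bochner} give
\[
g'(x_{0})=-(-1)^{n}\langle P,P\rangle_{Dp},\qquad g''=|\langle\rho,\rho\rangle|+|\langle\eta',\eta'\rangle|,\qquad \rho+\eta'=-D\eta .
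\]
At $x_{0}$ we have $D\eta=DP\ne0$, so $g''(x_{0})>0$. As $g'\le0$ everywhere, this forces $g'(x_{0})<0$. Hence $(-1)^{n}\langle P,P\rangle_{Dp}>0$. This holds for every $n\ge0$, and so $Dp$ satisfies \eqref{e:alt}.
\end{proof}

\section{Schoenberg's theorem in the case of $\R^{d}$}

We can now describe all the measures whose expansion never stops.

\begin{theorem}\label{t:main}
For a probability measure $\mu$ on $\R^{d}$, the following are equivalent.
\begin{enumerate}
\item[(a)] The measure $\mu$ has a smooth positive density whose weights $H_{k}$, $k\ge1$, are all positive definite on $\R^{d}$.
\item[(b)] The measure $\mu$ is a P\'olya law \eqref{e:polya}, and for every $N\ge0$ the vector $Z+\sum_{j>N}(\cE_{j}-1)v_{j}$ has support $\R^{d}$.
\end{enumerate}
Moreover, $\mu$ is a P\'olya law, with no condition on supports, if and only if it is the weak limit of probability measures $\mu_{n}$ with $n$-alternating densities on $\R^{d}$.
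\end{theorem}

\begin{proof}
\emph{Every $\mu\in\cC$ is a P\'olya law.} We may assume that $\mu$ is centered. Let $h$ be the entire function of Lemma~\ref{l:entire}, and list with multiplicity all its factors of the form $1-v_{j}\cdot\lambda$ with $0\ne v_{j}\in\R^{d}$. The nonzero numbers $v_{j}\cdot\theta$ occur among the $a_{j}$ in \eqref{e:line}. So $\sum_{j}(v_{j}\cdot\theta)^{2}\le\var(\theta\cdot X)$ for all $\theta$, and $\sum|v_{j}|^{2}<\infty$. Hence
\[
h(\lambda)=g(\lambda)\prod_{j}(1-v_{j}\cdot\lambda)e^{v_{j}\cdot\lambda}
\]
with $g$ entire. If $g$ has no real zero, then \eqref{e:line} gives $g(r\theta)=e^{-c(\theta)r^{2}}$ with $c(\theta)\ge0$. The Taylor expansion of $g$ shows that $c$ is a quadratic form, and so $\mu$ is a P\'olya law.

Suppose instead that $g(\theta_{0})=0$ with $\theta_{0}$ real. Choose $R>1$ such that $h(r\theta_{0})\ne0$ on the circle $|r|=R$. By Rouch\'e's theorem, for $\theta$ in a small real ball around $\theta_{0}$, the number of zeros of $h(r\theta)$ in $|r|<R$ is constant, and $g(r\theta)$ has a zero close to $r=1$. All these zeros are real. Choose a point of the ball at which the number of distinct zeros of $h(r\theta)$ in $|r|<R$ is largest. On a smaller ball $B$ around that point no zero can split. So the zeros have constant multiplicities on $B$, and they are analytic in $\theta$, each being a simple zero of a derivative in $r$.

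Let $1/a(\theta)$ be the first positive zero and $m$ its multiplicity. The function $a$ is smooth and homogeneous of degree one on the cone $\Omega$ generated by $B$. By Taylor's formula along rays, $h/(1-a)^{m}$ extends to a continuous positive function on $\{\lambda\in\Omega: a(\lambda)\le1\}$. By Lemma~\ref{l:entire}, Proposition~\ref{p:pole} applies. So $a=v\cdot\lambda$, and $h/(1-v\cdot\lambda)$ is the entire function attached to another member of $\cC$. Its zeros over $B$ are the same as before, except that the multiplicity $m$ is lowered by one. We can therefore repeat the argument. After finitely many steps we have divided $h$ by real affine factors and reached a function which does not vanish at any $r\theta$ with $0<r<R$ and $\theta\in B$. This function is an entire multiple of $g$, which does vanish at such a point, a contradiction.

Together with Proposition~\ref{p:class}, this shows that $\cC$ is the class of P\'olya laws. It also gives the last assertion of the theorem, since $\mu*\gamma_{1/n}\to\mu$.

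\emph{Proof that} (a) \emph{implies} (b). By Proposition~\ref{p:class}(1), $\mu\in\cC$, so $\mu$ is a P\'olya law. Up to a translation, the law of the $N$-th tail is $\prod_{j\le N}(1+\partial_{v_{j}})p$. If it vanished on an open set, then $M_{N}$ would be singular there.

\emph{Proof that} (b) \emph{implies} (a). Let $\cF$ be the family of laws in (b). It is stable under translations, under the deletion of finitely many terms of the series, and under replacing $Z$ by $\sqrt t\,Z$ for $t>0$. Take a member of $\cF$. We may assume that $Z$ is centered, so that its support is a subspace $W$. Every tail of $(v_{j})$ spans $\R^{d}$ together with $W$. So for any $k$ there are $k$ disjoint finite sets of indices with this property. If they lie in $\{1,\dots,N_{0}\}$, then
\begin{equation}\label{e:decay}
\Big|\E\exp\Big(\mathrm{i}\lambda\cdot\Big(Z+\sum_{j\le N_{0}}(\cE_{j}-1)v_{j}\Big)\Big)\Big|\le C(1+|\lambda|)^{-k}.
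\end{equation}
Hence the law has a smooth density $p$. As $\cF\subset\cC$, this density is the limit, with all derivatives, of the alternating functions $p*\gamma_{t}$. In particular it is log-concave, and it is positive because it has full support.

Assume by induction that all densities in $\cF$ are $(n-1)$-alternating. They are then weakly $n$-alternating. Let $P$ be null for $p$ at $x_{0}$. We must show that $P=0$. Choose $N_{0}$ so that \eqref{e:decay} holds with $k=n+d+1$. For $N\ge N_{0}$ put
\[
S_{N}=\sum_{N_{0}<j\le N}(\cE_{j}-1)v_{j},\qquad C_{N}=W+\sum_{N_{0}<j\le N}[-1,\infty)v_{j},
\]
and let $w_{N}$ be the density of $X-S_{N}$. Lemma~\ref{l:null}(1), applied to the densities obtained by replacing $Z$ with $\sqrt t\,Z$, shows that $P$ is null for $p=w_{N_{0}}$ on $x_{0}+W$. Since $w_{N}(x+v_{N})=(1+\partial_{v_{N}})w_{N-1}(x)$, repeated use of Lemma~\ref{l:null}(2) shows that $P$ is null for $w_{N}$ on $x_{0}-C_{N}$.

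The convex sets $C_{N}$ increase, and their union is dense by the support condition. So they eventually contain any given compact set. The functions $Pw_{N}$ are uniformly bounded by \eqref{e:decay}, and the sequence $(S_{N})$ is tight. Therefore, for every $x$,
\[
Pp(x)=\E\big[Pw_{N}(x-S_{N})\big]\longrightarrow0\qquad(N\to\infty).
\]
Thus $Pp=0$ on $\R^{d}$, and the Fourier transform gives $P=0$.
\end{proof}

The support condition holds whenever $Z$ is nondegenerate. It also holds whenever every tail of $(v_{j})$ generates $\R^{d}$ as a convex cone. For instance, if $Y_{0},\dots,Y_{d}$ are independent with density $e^{x-e^{x}}$, then $(Y_{i}-Y_{0})_{1\le i\le d}$ has the potential
\[
V(x)=(d+1)\log\Big(1+\sum_{i}e^{x_{i}}\Big)-\sum_{i}x_{i}-\log d! .
\]
By the product formula for the gamma function, this is a P\'olya law with the vectors $-e_{i}/j$ and $(e_{1}+\dots+e_{d})/j$, $j\ge1$. So Corollary~\ref{c:exp} applies to it at every order. In the opposite direction, the theorem gives two characterizations of the Gaussian measures.

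\begin{corollary}\label{c:gauss}
Let $p=e^{-V}$ be an alternating probability density on $\R^{d}$. Then $p$ is Gaussian in each of the following cases.
\begin{enumerate}
\item The potential satisfies $V(x)/|x|\to\infty$ as $|x|\to\infty$.
\item The density is invariant under a group of orthogonal maps for which every nonzero vector has an infinite orbit. This covers the radial densities when $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}\leavevmode
\begin{enumerate}
\item Here $L$ is finite everywhere, while a nonzero $v_{j}$ would make it infinite for $v_{j}\cdot\lambda\ge1$.
\item The nonzero $v_{j}$ are determined by the zeros of $1/L$, so the group permutes them. Only finitely many of them can have a given length, and hence there are none.\qedhere
\end{enumerate}
\end{proof}

In particular, for the quartic potentials considered in \cite{Po}, the expansion of Corollary~\ref{c:exp} stops at a finite order, however small the positive quartic coefficient is. In the plane it also stops for each Gaussian smoothing of the law in Lemma~\ref{l:parabola}, although it goes on forever for every one-dimensional marginal of such a smoothing.

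\end{document}
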